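# How many correlations does it take to find the largest?

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of sample correlations needed to find the most highly correlated pair among $p$ independent Gaussian variables, each observed $n$ times, is shown to be
$$\Theta\Big(\frac{np}{\log p}\,\log\Big(1+\frac{p\log p}{n}\Big)\Big)$$
when a small probability of error is allowed. For $n=p$ the optimal number is asymptotic to $p^2\log\log p/(2\log p)$, whereas an algorithm that never errs must compute almost every correlation.

## 1 Introduction

The most highly correlated pair in a dataset can be found by computing all $p(p-1)/2$ correlations. Fillmore [1] noticed that many of these can be skipped once every variable has been correlated with a "bridge" variable. He obtained a count of $\Theta(p)$ by modeling the correlations as iid uniform. That model does not involve $n$, and it cannot hold exactly, since the correlations among any three variables constrain one another.

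We ask what happens when the *variables* are independent. How many bridges are needed, and can some other pattern of computations beat bridges? One might expect so, because a correlation with a bridge concerns one ordinary variable, while a correlation between ordinary variables concerns two.

The answer depends on the quantities
$$\gamma:=\frac{2\log p}{n-1},\qquad \lambda:=p\gamma,\qquad k^*:=\frac{\log\lambda}{\gamma}.$$
When $1\ll n\ll p\log p$, we show that $(1+\varepsilon)k^*$ bridges suffice (§4, §5). Conversely, every successful adaptive algorithm must use almost every variable at least $(1-\varepsilon)k^*$ times (§6). The same arguments give the formula in the abstract for all $n\ge2$. In particular, $o(p^2)$ correlations suffice exactly when $n=o(p\log p)$. When also $p=O(n)$, we show that the optimal total is $(1+o(1))pk^*$, so bridges cannot be beaten even in the leading constant (§7). Algorithms that never err need $\Theta(p\min(n,p))$ correlations (§8). We begin with notation (§2) and the case of fixed $n$ (§3).

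The best earlier upper bound we know is $O(p\min(n,p))$. It comes from recovering the whole correlation matrix from a few columns (e.g., [2, 3]), and it saves nothing when the matrix has full rank. The closest lower bounds we know are those of Volnyansky and Pestov [4], which concern exact search by the triangle inequality with pivots. Ours apply to every use of the computed correlations. Subquadratic algorithms for the light bulb problem (e.g., [5]) operate directly on the observations and measure running time, so they address a different question.

## 2 Problem formulation and notation

The variables are independent, centered and Gaussian. After normalization, their observation vectors $x_1,\dots,x_p$ are iid uniform on the unit sphere of $\mathbb R^n$, and $\rho_{ij}=x_i^Tx_j$. Limits are taken as $p\to\infty$, with $n=n(p)\ge2$.

An algorithm sees the data only by *querying* correlations $\rho_{ij}$. It may be adaptive and randomized, and its other work is free. Its *budget* is the largest number of queries it can make. We assume that it never repeats a query and, at a cost of at most one more, that it queries the pair it returns.

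The *partners* of $i$ are the variables queried with it, and their number is the *degree* $d_i$. We write $P_i$ for the projection onto the span of the partners, and $\mu_i:=P_ix_i$. These are final values unless another time is indicated.

Let $q_m(t)$ be the probability that a coordinate of a uniform unit vector in $\mathbb R^m$ is at least $t$, and let $c(t):=-\frac12\log(1-t^2)$. For a constant $w>0$, define $r$ and $q$ by
$$q=q_n(r)=w\Big/\binom p2 .$$
A pair is *high* if its correlation is at least $r$. Let $N$ be the number of unordered high pairs. Let $\Pr^*$ denote the law of two uniform unit vectors $(x,z)$ conditioned on $x^Tz\ge r$. The following facts are standard; see [6] for much finer ones.

**Lemma 1.**

(a) *For $0\le t<1$, we have $q_m(t)\le e^{-(m-1)c(t)}$.*

(b) *We have $c(r)\sim\gamma$, and $c(x^Tz)/\gamma\to1$ in probability under $\Pr^*$.*

(c) *We have $\Pr[N=0]\le1/w$ and $E[N;N\ge2]\le w^2$.*

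*Proof.* A change of variable gives
$$q_m(t)=b_m\int_{v_0}^\infty e^{-v}\big(1-e^{-2v/(m-1)}\big)^{-1/2}dv,\qquad v_0=(m-1)c(t),\quad b_m=\Theta(m^{-1/2}).$$
The second factor of the integrand is decreasing, so raising $v_0$ by $u$ multiplies $q_m$ by at most $e^{-u}$. That factor is also at least $\sqrt{(m-1)/2v}$, so $q_m(t)=\Omega(e^{-v_0}/\sqrt{1+v_0})$. This proves (a) and (b).

Any two distinct correlations are independent, as one sees by conditioning on a shared vector. Hence $\operatorname{Var}N\le EN=w$ and $E[N(N-1)]\le w^2$, which proves (c). □

Let $\mathcal F^i_t$ consist of the algorithm's random seed, its first $t$ answers, and all vectors except $x_i$. Define $\mathcal F^{ij}_t$ in the same way, withholding both $x_i$ and $x_j$.

Suppose $i$ has fewer than $n$ partners and acquires a new partner $l$. Let $u$ be the unit vector along $(I-P_i)x_l$. The query adds $\xi u$ to $\mu_i$, and we call $\xi:=u^Tx_i$ its *innovation*.

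**Lemma 2.** *Given $\mathcal F^i_t$, the vector $x_i$ is uniform among unit vectors with the current projection $\mu_i$. Until $\rho_{ij}$ is queried, the same holds for $x_i$ and $x_j$, independently, given $\mathcal F^{ij}_t$. If the run is padded with further queries at its end, the successive innovations of $i$ are distributed as successive coordinates of a uniform unit vector.*

*Proof.* Use induction on $t$. The next query is determined by the conditioning. Its answer either is already known or reveals one coordinate, in a known direction, of one uniformly distributed residual. □

In particular, $\mu_i=E[x_i\mid\mathcal F^i_t]$ is a martingale. An innovation made at degree $d$ has conditional mean zero, second moment at most $1/(n-d)$, and fourth moment $O((n-d)^{-2})$.

## 3 Warm-up

Take $x_1,\dots,x_k$ as bridges, and let $P$ project onto their span. Let $G$ be their correlation matrix, and let $g_i$ list their correlations with $x_i$. Then $(Px_i)^T(Px_j)=g_i^TG^{+}g_j$. So at most $kp$ queries determine all inner products among the projections.

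Projected distances are lower bounds on true distances, a fact long used in similarity search (e.g., [7]). For fixed $n\ge3$ this gives an exact method.

**Algorithm 1.**

(a) Correlate every variable with $k=\lfloor n/2\rfloor$ bridges.

(b) Query the remaining pairs in increasing order of $\|Px_i-Px_j\|$. Stop when this exceeds the smallest true distance found so far, and return the best pair found.

By Lemma 1(c), the smallest true distance is $O_P(p^{-2/(n-1)})$. Step (b) queries only pairs whose projections are at least this close. Since $k\le n-2$, each projection has a bounded density in $\mathbb R^k$. Step (b) therefore makes $O_P(p^{2-2k/(n-1)})=O_P(p)$ queries.

For $n=3$ the correlations are uniform and pairwise independent, and one bridge gives a linear count, as in [1]. For larger fixed $n$, we need about half the bridges that would determine the data. However, §8 shows that exact methods become much more expensive when $n$ is large.

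## 4 The main algorithm

For large $n$, we use the projections to rank the pairs and make no attempt to rule any out.

**Algorithm 2.** Fix $0<\varepsilon<1$.

(1) Correlate every variable with $k=\lceil(1+\varepsilon)k^*\rceil$ bridges.

(2) Give each pair of non-bridges the score
$$s_{ij}=\frac{(Px_i)^T(Px_j)}{\|Px_i\|\,\|Px_j\|}.$$

(3) Query the $\lceil p/\gamma\rceil$ pairs with the largest scores.

(4) Return the pair with the largest correlation queried.

## 5 Analysis of the main algorithm

Suppose that $n\to\infty$ and $\lambda\to\infty$. The definitions then give $k^*\to\infty$, $k^*=o(p)$ and $k^*\le(\frac12+o(1))n$. Also $p/\gamma=o(pk^*)$, so step (3) has negligible cost.

**Theorem 1.** *If $n\to\infty$ and $\lambda\to\infty$, then Algorithm 2 makes at most $(1+\varepsilon+o(1))pk^*$ queries and finds the most highly correlated pair with probability tending to one.*

*Proof.* Define $\tau>0$ by $c(\tau)=(1-\delta)\gamma$, where $\delta>0$ is a constant with $(1-\delta)(1+\varepsilon)>1$. Each score is distributed as a correlation in dimension $k$. By Lemma 1(a), the expected number of scores that are at least $\tau$ is at most
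$$p^2e^{-(k-1)(1-\delta)\gamma}=o(p^2/\lambda)=o(p/\gamma).$$
So with probability $1-o(1)$, all such pairs are queried.

Next consider the score $s$ of a pair drawn from $\Pr^*$, and write $x^Tz=\tanh\zeta$. We have $x=ah_1+bh_2$ and $z=ah_1-bh_2$, where $b/a=e^{-\zeta}$ and $(h_1,h_2)$ is an independent uniform orthonormal pair. Each $\|Ph_i\|^2$ is a beta variable with mean $k/n$ and relative variance at most $2/k$. Hence
$$\Delta:=\log(\|Ph_2\|/\|Ph_1\|)=O_P(k^{-1/2}).$$
Since $\zeta^2/2\ge\log\cosh\zeta=c(x^Tz)$ and $k\gamma\to\infty$, Lemma 1(b) gives $\Delta=o_P(\zeta)$. When $\Delta\le\zeta$, the inequality of arithmetic and geometric means gives
$$s\ge\frac{a^2\|Ph_1\|^2-b^2\|Ph_2\|^2}{a^2\|Ph_1\|^2+b^2\|Ph_2\|^2}=\tanh(\zeta-\Delta).$$
Concavity of $\tanh$ implies $\log\cosh(\beta\zeta)\ge\beta^2\log\cosh\zeta$ for $0\le\beta\le1$. Thus $c(s)\ge(1-o_P(1))\gamma$, and $\Pr^*[s<\tau]\to0$.

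It follows that all high pairs are queried with probability $1-o(1)$. By Lemma 1(c) the error probability is at most $1/w+o(1)$, and $w$ is arbitrary. □

## 6 A lower bound for every algorithm

**Theorem 2.**

(a) *Suppose that $n\to\infty$ and $\lambda\to\infty$, and that an algorithm succeeds with probability tending to one. For every fixed $\varepsilon>0$, the expected number of variables of degree at most $(1-\varepsilon)k^*$ is $o(p)$.*

(b) *The least budget that achieves a fixed success probability in $(0,1)$ is $\Theta\big((p/\gamma)\log(1+\lambda)\big)$, uniformly in $n\ge2$.*

The proof has three steps. We reduce the problem to counting missed high pairs (Lemma 3). We bound the evidence that $k$ queries give about one pair (Lemma 4). We then show that no choice of partners can concentrate this evidence on the queried pairs (Lemma 5).

Let $U$ be the number of *ordered* high pairs that are never queried.

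**Lemma 3.** *Let $0<\alpha\le1$, and suppose that $EU\ge2w(\alpha-o(1))$ for every fixed $w$. Then the error probability is at least $\alpha^2/4-o(1)$. If $\alpha=1$, it tends to one.*

*Proof.* The algorithm errs if $N=1$ and $U=2$. This has probability at least
$$EU/2-E[N;N\ge2]\ge\alpha w-w^2-o(1),$$
and we take $w=\alpha/2$. If $\alpha=1$, the success probability is at most $\Pr[N=0]+E[N-U/2]\le1/w+o(1)$ for every $w$. □

Let $P$ be a fixed projection of rank $k$, and let $x,z$ be independent uniform unit vectors. Define
$$f(Px,Pz):=q^{-1}\Pr[x^Tz\ge r\mid Px,z].$$
By rotational invariance, this depends on $z$ only through $Pz$, and its mean over $z$ is $1$ for every value of $Px$. It is the density of $(Px,Pz)$ under $\Pr^*$ relative to the independent law.

**Lemma 4.** *Suppose that*
$$n\to\infty,\qquad 1\le k\le3n/5,\qquad R:=\log(p/k)\to\infty,\qquad k\gamma\le(1-\varepsilon)R. \tag{1}$$
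*Then $\Pr^*[f>K]\to0$ for $K=(p/k)^{1-\varepsilon/4}$.*

*Proof.* We compare with Gaussians, as in [8]. Put $m=n-3$ and $m'=m-k$. The top $k\times2$ block $Y$ of a uniform orthonormal pair has density
$$(2\pi)^{-k}\frac{(m+1)!}{(m'+1)!}\det(I-Y^TY)^{m'/2}$$
on $\{Y^TY\prec I\}$ ([9], ch. 7). Maximizing over the two eigenvalues of $Y^TY$, we find that its ratio to the density of iid $N(0,1/m)$ entries is at most
$$\frac{(m+1)!}{(m'+1)!}\,\frac{(m')^{m'}e^k}{m^m}\le\Big(\frac m{m'}\Big)^{3/2}\le8$$
for large $n$. Here we used that $j!\,e^j/j^{j+1/2}$ decreases.

By Lemma 1(b), we may condition on $x^Tz=t$ with $kc(t)\le(1-\varepsilon/2)R$. The pair $(x,z)$ is then a fixed linear image of a uniform orthonormal pair. So the density of $(Px,Pz)$ is at most $8$ times that of $k$ iid Gaussian pairs with variances $1/m$ and correlation $t$.

Let $g$ be the likelihood ratio of these Gaussian pairs against uncorrelated ones. Under the correlated Gaussian law, $\log g$ has mean $kc(t)$ and variance $kt^2\le2R$. Let $\psi$ be the density of $Px$ relative to $N(0,I/m)$. The conditional density of $(Px,Pz)$ relative to the independent spherical law is at most
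$$\frac{8g}{\psi(Px)\psi(Pz)}.$$

Set $s=\varepsilon R/16$. We have $\Pr[\psi(Px)<e^{-s}]\le e^{-s}$, and likewise for $z$. By Chebyshev's inequality, the displayed ratio is at most $8e^{kc(t)+3s}\le8Ke^{-s}$ outside an event of conditional probability $2e^{-s}+16R/s^2=o(1)$.

Under the independent law, $\{f>K\}$ has probability at most $1/K$. Its conditional probability is therefore at most $8e^{-s}+o(1)$. □

The next lemma removes adaptivity by a union bound over all possible sets of partners. The idea is that of strong soft covering, which Goldfeld, Cuff and Permuter [10] used against an eavesdropper who chooses what to observe.

**Lemma 5.** *Fix $i$, and suppose that $k,K\ge1$, $k=o(p)$ and $Kk\log(ep/k)=o(p)$. For each set $B\not\ni i$ of at most $k$ variables, let $g_B$ be a function from the sphere to $[0,K]$, determined by $x_i$ and $(x_l)_{l\in B}$, with mean $\bar g_B\le1$. Then with probability $1-o(1)$, simultaneously for all $B$,*
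$$\sum_{j\notin B\cup\{i\}}g_B(x_j)\ge p\,(\bar g_B-o(1)).$$

*Proof.* For fixed $B$ the terms are conditionally iid, with second moment at most $K$. Use $e^{-v}\le1-v+v^2/2$ for $v\ge0$ in a Chernoff bound. The sum then falls $\delta p$ below its mean with probability at most $e^{-\delta^2p/2K}$. There are at most $(ep/k)^k$ sets, so we may let $\delta\to0$ slowly. □

*Proof of Theorem 2.* We claim that if (1) holds, or if $k=0$, then
$$EU\ge2w\Big(\frac1p\sum_i\Pr[d_i\le k]-o(1)\Big). \tag{2}$$
For $k=0$ this is immediate from Lemma 2. Otherwise fix $i$, and let $B$ consist of its first $k$ partners, padding the run if necessary. Let $P$ project onto their span. By Lemma 2, the expected number of unqueried high pairs $(i,j)$ is at least
$$q\,E\Big[\mathbf 1(d_i\le k)\sum_{j\notin B\cup\{i\}}f(Px_i,Px_j)\Big].$$

Apply Lemma 5 to $g_B(z)=\min(f(Px_i,Pz),K)$, with $K$ as in Lemma 4. The mean $\bar g_B$ depends only on $\|Px_i\|$. By Lemma 2, this norm has the same law as for a fixed projection. Hence $E\bar g_B\ge\Pr^*[f\le K]=1-o(1)$. Since $\bar g_B\le1$, the sum is at least $(1-o(1))p$ with probability $1-o(1)$. Summing over $i$ gives (2).

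For (a), take $k=\lfloor(1-\varepsilon)k^*\rfloor$. Then $\log(p/k)\sim\log\lambda$, so (1) holds with $\varepsilon/2$ in place of $\varepsilon$. If (a) failed along a subsequence, then (2) and Lemma 3 would keep the error probability away from zero.

For (b), it suffices to argue along subsequences. If $\lambda$ is bounded, query every pair. If $n$ is bounded, use $n$ bridges, which determine every correlation. Otherwise use Theorem 1. This proves the upper bound.

Now suppose the budget is $Q=o((p/\gamma)\log(1+\lambda))$. Choose an integer $k\ge0$ with $Q=o((k+1)p)$ and $k\gamma=o(\log(1+\lambda))$. All but $o(p)$ variables have degree at most $k$. If $k\ge1$, then $k=o(n)$ and
$$\frac pk=\frac{\lambda}{k\gamma}\gg\frac{\lambda}{\log(1+\lambda)}\ge\sqrt{1+\lambda},$$
so (1) holds. By (2) and Lemma 3, the success probability tends to zero. □

## 7 Optimality of bridges

A query contributes to two degrees, so Theorem 2(a) gives a total of only $(\frac12-o(1))pk^*$. We now recover the factor of two when $p=O(n)$, which includes all full-rank correlation matrices.

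**Theorem 3.** *Suppose that $p=O(n)$ and $\lambda\to\infty$, and fix $0<\varepsilon<1$. Every algorithm with budget $(1-\varepsilon)pk^*$ errs with probability at least $\varepsilon^2/16-o(1)$.*

The idea is that a query helps a variable only when the other variable is already heavily used. We show that the remaining queries have little effect on most pairs (Lemma 6), and so can be dropped from the likelihood (Lemma 7). We then apply Lemma 5 again.

Put $\ell=\log\lambda$, $D=\lceil\ell k^*\rceil$ and $\theta=D/p$. Write $a\lesssim b$ for $a=O(\ell^{O(1)}b)$. In the present range,
$$\lambda=O(\log p),\quad nr^2\sim4\log p,\quad r^2k^*\sim2\ell,\quad \theta\lesssim1/\lambda,\quad D/n=\Theta(\ell^2/\log p)=O(\theta).$$
We write $\operatorname{Avg}$ for expectation combined with averaging over ordered pairs $(i,j)$.

**Definition 1.**

(a) Among the first $D$ queries of $i$, a query is *busy* for $i$ if the partner has already taken part in at least $D$ queries. Otherwise it is *quiet*. Let $\beta_i$ and $\nu_i$ be the sums of $\xi u$ over the busy and quiet queries, respectively.

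(b) Let $H_i$ be the set of partners in the busy queries of $i$. Let $\Pi_i$ project onto their span, and put $y_i=\Pi_ix_i$. If $d_i\le D$, set $e_i=\beta_i-y_i$, so that $\mu_i-y_i=\nu_i+e_i$. Otherwise set $e_i=0$.

(c) A variable $i$ is *cheap* if $d_i\le D$ and $|H_i|\le(1-\varepsilon/2)k^*$.

(d) A pair $(i,j)$ is *open* if it is never queried, $d_i\le D$, and $d_j\le n/2$.

The partner in a busy query ends with degree above $D$. So each query is busy for at most one variable of degree at most $D$, which is where the factor of two is gained. At most $2p/\ell$ variables have degree above $D$. Since $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$,
$$\text{at least }(\varepsilon/2-o(1))p\text{ variables are cheap.} \tag{3}$$

We use three geometric facts. They fail with probability $O(p^{-20})$, which is negligible in every expectation below.

- **(G1)** The matrix with columns $x_1,\dots,x_p$ has operator norm $O(1)$.
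- **(G2)** If $B,B'$ are disjoint sets of variables and $v$ is in the span of $B$, then the projection of $v$ onto the span of $B'$ has squared norm $\lesssim\|v\|^2(D+|B|+|B'|)/n$.
- **(G3)** For all $j$, we have $\big|\|\mu_j\|^2-\min(d_j,n)/n\big|\le n^{-1/4}$.

To see these, recall that the singular values of an $n\times s$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt s+t)$ except with probability $2e^{-t^2/2}$ ([11], Theorem II.13). This gives (G1). A union bound, as in [12], puts the Gram matrix of every $s\ge D$ variables within $O(\sqrt{\ell s/n})$ of the identity whenever $\ell s\le n$. This gives (G2), which is trivial when $\ell s/n$ is not small. Finally, (G3) follows from Lemma 2 and concentration on the sphere.

**Lemma 6.** *We have $E\|e_i\|^2\lesssim(D/n)^2$. Moreover, the quantity*
$$W_{ij}:=nr^2\|P_j(\mu_i-y_i)\|^2+\big(nr\,\mu_j^T(\mu_i-y_i)\big)^2$$
*satisfies $\operatorname{Avg}[\mathbf 1(\mathrm{open})W_{ij}]\lesssim1/\lambda$.*

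*Proof.* For each of the first $D$ queries of $i$, with partner $l$, (G2) gives
$$\|u-x_l\|^2\le2\|P_ix_l\|^2\lesssim D/n,$$
where $P_i$ is taken just before the query. Define $\beta_i'$ and $\nu_i'$ by replacing each $u$ with $x_l$. By orthogonality of martingale increments, both $\beta_i-\beta_i'$ and $\nu_i-\nu_i'$ have mean square $\lesssim(D/n)^2$ at any stopping time. When $d_i\le D$,
$$e_i=(I-\Pi_i)(\beta_i-\beta_i')-\Pi_i(\nu_i-\nu_i')-\Pi_i\nu_i'.$$
By (G1) and (G2), $\|\Pi_i\nu_i'\|^2\lesssim(D/n)\sum\xi^2$, and $E\sum\xi^2\le D/n$. This proves the first claim.

For a pair $(i,j)$, stop just before $\rho_{ij}$ is queried or the degree of $j$ exceeds $n/2$, and otherwise at the end of the run. Call this time $T$. We show that, at time $T$,
$$\operatorname{Avg}\|P_j\nu_i\|^2\lesssim\theta D/n,\qquad \operatorname{Avg}(\mu_j^T\nu_i)^2\lesssim\theta D/n^2. \tag{4}$$

*The first bound.* We may replace $\nu_i$ by $\nu_i'=\sum\xi x_l$. Split this sum according to whether $l$ is a partner of $j$.

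By (G1) and (G2), the unshared terms contribute $\lesssim((D+d_j)/n)\sum\xi^2$. The mean degree is at most $2D$, so this is $\lesssim\theta D/n$ on average.

By (G1), the shared terms contribute $O(\sum_{\text{shared}}\xi^2)$. Each $l$ is the partner in at most $D$ quiet queries. So the number of shared terms, over all pairs, is at most $D\sum_ld_l\le2\theta Dp^2$. Those with $n\xi^2\le\ell^2$ therefore contribute $\lesssim\theta D/n$ on average. The others contribute $O(De^{-\ell^2/4}/n)$, because $\sqrt n\,\xi$ is subgaussian by Lemma 2.

*The second bound.* Up to time $T$, the product $\mu_j^T\nu_i$ is an $\mathcal F^{ij}$-martingale, and each query changes at most one factor. Thus
$$E(\mu_j^T\nu_i)^2\le\frac2n\,E\Big[\sum_{\text{queries of }j}(u^T\nu_i)^2+\sum_{\text{quiet queries of }i}(u^T\mu_j)^2\Big],$$
where the sums run up to $T$ and use current values. Each $u$ is predictable. By conditional Jensen, replacing the martingale in a term by a later value can only increase the expectation of that term.

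In the first sum, replace $\nu_i$ by its value at $T$. The sum becomes $\|P_j\nu_i\|^2$, which we have already bounded.

In the second sum, work in $\mathcal F^j$, and write $u=(u-x_l)+x_l$. For the part $u-x_l$, replace $\mu_j$ by $x_j$. Averaging over $j$ with (G1) gives $\lesssim D(D/n)/p=\theta D/n$. For the part $x_l$, replace $\mu_j$ by its final value. The sum over all $i$ is then at most
$$D\sum_l(x_l^T\mu_j)^2=O(D\|\mu_j\|^2).$$
By (G3), $\operatorname{Avg}\|\mu_j\|^2=O(D/n)$. So this part also averages $O(\theta D/n)$, and (4) follows.

For an open pair, $T$ is the end of the run and $\mu_i-y_i=\nu_i+e_i$. We have $\|P_je_i\|\le\|e_i\|$. Also, by Jensen in $\mathcal F^j$ and (G1),
$$\operatorname{Avg}[\mathbf 1(\mathrm{open})(\mu_j^Te_i)^2]\le\operatorname{Avg}(x_j^Te_i)^2\lesssim(D/n)^2/p=\theta D/n^2.$$
Together with (4), these bounds give $\operatorname{Avg}[\mathbf 1(\mathrm{open})W_{ij}]\lesssim r^2D\theta\lesssim1/\lambda$. □

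Put $\eta=\varepsilon/8$ and $L=(\lambda^{-\eta}\log p)^{1/2}$. Call an open pair *good* if the inequality in (G3) holds for both $i$ and $j$, and
$$W_{ij}\le\lambda^{-\eta},\qquad nr|\mu_i^T\mu_j|\le L.$$
The last use of Jensen above, with $\mu_i$ in place of $e_i$, gives
$$\operatorname{Avg}[\mathbf 1(\mathrm{open})(nr\mu_i^T\mu_j)^2]\lesssim(\log p)/\lambda.$$
The fraction of pairs that are queried or have $d_j>n/2$ is $\lesssim1/\lambda$. So Lemma 6 and Markov's inequality yield
$$\operatorname{Avg}\mathbf 1(d_i\le D,\ (i,j)\text{ not good})\lesssim\lambda^{\eta-1}. \tag{5}$$

Let $Z$ be $\sqrt m$ times a coordinate of a uniform unit vector in $\mathbb R^m$, where $m\ge n/2$. It satisfies $Ee^{\sigma Z-\sigma^2/2}\le1$. Its density is asymptotic to the standard normal density, uniformly on $[-m^{1/5},m^{1/5}]$. Consequently, for $v=\Theta(\sqrt{\log p})$, $0\le\sigma=O(\ell)$ and $\omega\to\infty$,
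$$\Pr[Z\ge v]\sim\frac{e^{-v^2/2}}{v\sqrt{2\pi}},\qquad E\big[e^{\sigma Z-\sigma^2/2};\ |Z-\sigma|\le\omega\big]\to1. \tag{6}$$

Define $F(v,z):=\exp(nr\,v^Tz-nr^2\|v\|^2/2)$.

**Lemma 7.** *We have*
$$q^{-1}\operatorname{Avg}\mathbf 1(\text{good and high})\ge(1-o(1))\operatorname{Avg}[\mathbf 1(\mathrm{good})F(y_i,x_j)]-o(1).$$

*Proof.* Goodness is determined by $\mathcal F^{ij}_T$, and hence by the final $\mathcal F^i$. Given the latter, a good pair is high with probability $q_{n-d_i}(s)$, where
$$s=\frac{r-\mu_i^Tx_j}{\sqrt{(1-\|\mu_i\|^2)(1-\|P_ix_j\|^2)}}.$$
Put $a=nr\mu_i^Tx_j$. Suppose that $|a|\le2L$ and $\big|\|P_ix_j\|^2-d_i/n\big|\le n^{-1/4}$. Then
$$\begin{aligned}(n-d_i)s^2&=\Big(nr^2-2a+\frac{a^2}{nr^2}\Big)\Big(1+\frac{d_i}n+O\Big(\frac{D^2}{n^2}+n^{-1/4}\Big)\Big)\\&=nr^2-2a+nr^2\|\mu_i\|^2+o(1).\end{aligned}$$
By (6), the conditional probability is $(1+o(1))\,qF(\mu_i,x_j)$.

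The condition on $\|P_ix_j\|$ can be dropped. For a fixed set of partners, the other variables violate it independently, each with probability $e^{-\Omega(\sqrt n)}$. By a union bound over all $2^p$ sets, at most $p^{2/3}$ non-partners violate it, except with exponentially small probability. When $|a|\le2L$ we have $F\le e^{2L}=p^{o(1)}$, so these pairs contribute $o(1)$ to the average.

Now condition only on $\mathcal F^{ij}_T$. For $v\in\{\mu_i,y_i\}$ we have $nr^2\|v\|^2=O(\ell^2)$. Lemma 2 gives $nr\,v^Tx_j=nr\,v^T\mu_j+\sigma Z$, where
$$\sigma^2=nr^2\|(I-P_j)v\|^2\,\frac{n(1-\|\mu_j\|^2)}{n-d_j}=nr^2\big(\|v\|^2-\|P_jv\|^2\big)+o(1).$$
Hence $F(v,x_j)=(1+o(1))F(P_jv,\mu_j)\,e^{\sigma Z-\sigma^2/2}$.

For $v=\mu_i$, the event $|Z-\sigma|\le\ell$ implies $|a|\le2L$, since $\ell^2=o(L)$. So on good pairs,
$$\begin{aligned}E[F(\mu_i,x_j);\,|a|\le2L\mid\mathcal F^{ij}_T]&\ge(1-o(1))F(P_j\mu_i,\mu_j),\\ E[F(y_i,x_j)\mid\mathcal F^{ij}_T]&\le(1+o(1))F(P_jy_i,\mu_j).\end{aligned}$$
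Since $W_{ij}\le\lambda^{-\eta}$, the logarithms of the two values of $F$ on the right differ by $O(\ell\lambda^{-\eta/2})=o(1)$. □

*Proof of Theorem 3.* For a cheap variable, $\|\beta_i\|^2$ is a sum of at most $(1-\varepsilon/2)k^*$ squared innovations. Each has conditional mean at most $1/(n-D)$ and conditional variance $O(n^{-2})$. Also $\|e_i\|^2=o_P(k^*/n)$ by Lemma 6. So outside an event of probability $o(1)$, if $i$ is cheap then
$$\sigma^2:=nr^2\|y_i\|^2\le(2-\varepsilon+o(1))\ell.$$

Let $K=\lambda^{1-2\eta}$. On the event $|Z-\sigma|\le\ell^{1/4}$, we have $\sigma Z-\sigma^2/2\le(1-\varepsilon/2+o(1))\ell<\log K$. By (6), the function $\min(F(y_i,\cdot),K)$ therefore has mean $1-o(1)$.

This function is determined by $x_i$ and the vectors in $H_i$, and $Kk^*\log(ep/k^*)=o(p)$. So by Lemma 5, outside an event of probability $o(1)$, a cheap $i$ satisfies
$$\sum_{j\ne i}\min(F(y_i,x_j),K)\ge(1-o(1))p.$$
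By (5), discarding the pairs that are not good costs $\lesssim K\lambda^{\eta-1}=\lambda^{-\eta}$ on average. With (3), this gives
$$\operatorname{Avg}[\mathbf 1(\mathrm{good})F(y_i,x_j)]\ge\varepsilon/2-o(1).$$
Good pairs are never queried, so Lemma 7 gives $EU\ge2w(\varepsilon/2-o(1))$. Lemma 3 completes the proof. □

For $n=p$ we have $\lambda\sim2\log p$. Theorems 1 and 3 then place the threshold for vanishing error at
$$pk^*\sim\frac{p^2\log\log p}{2\log p}.$$

## 8 Algorithms that never err

Call an algorithm *exact* if, like that of [1], it is correct on every dataset with $n$ observations. We still measure its cost on Gaussian data.

**Theorem 4.** *The least expected number of queries of an exact algorithm is $\Theta(p\min(n,p))$. If $n\ge p$, it is $(1-o(1))\binom p2$.*

*Proof.* For the upper bound, use $\min(n,p)$ bridges. In the probability-zero event that they are linearly dependent, query everything. For $n\le\sqrt p$, the lower bound follows from Theorem 2(b) and Markov's inequality.

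Suppose that $n>\sqrt p$, and put $k=\lfloor(1-\varepsilon)\min(n,p)\rfloor$. It suffices to show that $\Pr[d_i\le k]\to0$ uniformly in $i$. Let $j\ne i$ maximize $\|(I-P_i)x_j\|$; this choice is determined by $\mathcal F^i$. On the event $d_i\le k$, the following hold outside an event of probability $o(1)$.

(a) We have $\|(I-P_i)x_i\|^2\ge\varepsilon/2$, by Lemma 2.

(b) The norm $\|(I-P_i)x_j\|$ is bounded away from zero. Indeed, fix $m=\lfloor(1-\varepsilon/2)\min(n,p)\rfloor$ vectors other than $x_i$. By the bound quoted from [11], their least singular value exceeds a constant $\sigma>0$. Their squared distances from any subspace of dimension at most $k$ therefore sum to at least $\sigma^2(m-k)$.

(c) All correlations are $o(1)$, by Lemma 1(a). So is $\mu_i^Tx_j$, since $\rho_{ij}-\mu_i^Tx_j$ has conditional mean square at most $1/(\varepsilon n)$.

Now rotate the residual $(I-P_i)x_i$ until it points along $(I-P_i)x_j$. No answer changes, so the output does not change. But $\rho_{ij}$ now exceeds a positive constant, and hence exceeds the correlation of the returned pair. This contradicts exactness. □

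## 9 Discussion and future work

We have determined the order of the number of correlations needed for every $n$, both with and without errors. For $p\le n\ll p\log p$, allowing a vanishing error probability reduces the count from almost all correlations to a vanishing fraction, and bridges attain the optimal constant.

Three questions remain. First, for $1\ll n\ll p$ we have the sharp number of queries per typical variable, but we locate the optimal total only between $\frac12pk^*$ and $pk^*$. We expect the upper value to be correct. Second, we have treated independent Gaussian variables, and other populations may have different thresholds. Third, we count only correlations. Algorithm 2 scores every pair, so our bounds do not by themselves give a subquadratic running time.
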